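# Adaptive local confidence bands for a density at almost every point

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: ADAPTIVE LOCAL CONFIDENCE BANDS

**Abstract**

We study confidence bands for a density on windows of radius $n^{-\gamma}$. They must be asymptotically valid at almost every point, for every density with a known minimal Hölder smoothness $r$. We determine their optimal width, up to a factor $n^{o(1)}$, as a function of the unknown local smoothness $t$ and pointwise smoothness $s$. One band attains this width for all $r\le t\le s$ in a given bounded range. For intervals, the effective smoothness is the smaller of $2r$ and the harmonic mean of $t$ and $s$. If $t=s\ge d/2$ and the window has the size of the optimal bandwidth, the exponent of the estimation rate is attainable if and only if $s\le 4r/3$.

*AMS subject classifications:* 62G07, 62G15, 62G20.

*Keywords and phrases.* Adaptation, confidence band, density, local random field, moment matching.

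## 1 Introduction and results

Nishiyama (1997) proved that the error of a kernel density estimator converges weakly, as a random field on a window of the size of the bandwidth. He proposed this as a basis for local confidence bands when the density is known to be twice continuously differentiable. His motivation was that a density is a Radon–Nikodym derivative, so that its value at one prescribed point has no intrinsic meaning.

When the smoothness is unknown, an honest interval at a prescribed point must be as long as the roughest admissible density requires (Low, 1997). The same holds for global bands (Genovese and Wasserman, 2008). One remedy is to exclude some densities by a self-similarity or separation condition; see Picard and Tribouley (2000), Giné and Nickl (2010), Hoffmann and Nickl (2011) and, for local smoothness, Patschkowski and Rohde (2019). Another is to cover most points rather than all of them (Wahba, 1983; Hall and Horowitz, 2013).

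The closest earlier work is Cai, Low and Ma (2014). They showed in regression that intervals covering most points adapt to a *global* Hölder exponent between $r$ and $2r$, as $L^2$ confidence balls do (Robins and van der Vaart, 2006).

This paper follows Nishiyama's motivation and asks for coverage at *almost every* point, with no self-similarity condition. We find the optimal polynomial order of the width for every polynomial window size, and we allow the smoothness to vary from point to point. The exponent of Cai, Low and Ma is the special case $t=s$ of Corollary 3(i).

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $|\cdot|$ be the maximum norm. Fix $\gamma\in(0,\infty]$ and put $\rho=n^{-\gamma}$. The *window* of $x$ is $\{y:|y-x|\le\rho\}$. A *local band* assigns to each $x$ an estimator $\widehat f_{n,x}$ and a half-width $W_n(x)$, both based on $X_1,\dots,X_n$. Its coverage event is
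$$
\mathcal C_n(x)=\Big\{\sup_{|u|\le1}|\widehat f_{n,x}(x+\rho u)-f(x+\rho u)|\le W_n(x)\Big\}.
$$
This event and $W_n(x)$ are assumed jointly measurable in $x$ and the data. The value $\gamma=\infty$, that is $\rho=0$, gives confidence intervals.

We distinguish two kinds of smoothness. Any version of $f$ may be used.

**Condition 1 (pointwise smoothness $s$ at $x$)** *There are a polynomial $P$ of degree less than $s$ and constants $M,\zeta>0$ such that $|f(y)-P(y)|\le M|y-x|^s$ for $|y-x|\le\zeta$.*

**Condition 2 (local smoothness $t$ at $x$)** *Condition 1 holds with exponent $t$ at every point of a neighborhood of $x$, with common constants $M,\zeta$.*

We write $C^t$ for the Hölder space on $\mathbb R^d$, defined with derivatives up to order $\lceil t\rceil-1$, and $\|\cdot\|_t\ge\|\cdot\|_\infty$ for its norm.

Let $0<r\le t\le s$. For $h\in(0,1]$ put
$$
\sigma=\sigma(h)=(nh^d)^{-1/2},\qquad \delta=\Big(\frac{h}{h\vee\rho}\Big)^d,\qquad a(R)=\min\{\sigma,h^t,R^s\}.
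$$
Starting from $m_0=1$, define
$$
m_k=\min_{h\vee\rho\le R\le1}\ \max\big\{m_{k-1}\,a(R)^2,\ \sigma^{2k}(h/R)^{d/2}\big\},\tag{1}
$$
$$
w(h)=\min\Big\{h^r,\ \inf_{k\ge1}(m_k/\delta)^{1/(2k)}\Big\},\qquad w_n=\sup_{0<h\le1}w(h).\tag{2}
$$
Writing $h$ and $R$ as powers of $n$ shows that $w_n=n^{-\kappa}$ for a constant $\kappa=\kappa(r,t,s,\gamma,d)$.

**Theorem 1** *Fix $r>0$, an integer $\bar s\ge r$, and $\gamma\in(0,\infty]$. There is a local band, depending only on $r,\bar s,\gamma,d$, with the following properties for every density $f$.*

(i) *$P_f(\mathcal C_n(x))\to1$ for almost every $x$ at which $f$ has local smoothness $r$. Moreover, $\int_{[0,1]^d}P_f(\mathcal C_n(x))\,dx\to1$ uniformly over bounded sets of densities in $C^r$.*

(ii) *Let $r\le t\le s\le\bar s$. At every $x$ where $f$ has local smoothness $t$ and pointwise smoothness $s$,*
$$
P_f\big(W_n(x)\le n^{\varepsilon}w_n\big)\to1\qquad\forall\varepsilon>0 .
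$$

**Theorem 2** *Let $\alpha<1/2$, and suppose that a local band satisfies*
$$
\liminf_{n\to\infty}\int_{[0,1]^d}P_f(\mathcal C_n(x))\,dx\ge1-\alpha\quad\text{for every density } f\in C^r.\tag{3}
$$
*Let $r\le t\le s$ and $\varepsilon,\eta>0$. Then there is a density $f\in C^t$, with pointwise smoothness $s$ at almost every point, such that*
$$
\limsup_{n\to\infty}\int_{[0,1]^d}P_f\big(W_n(x)\ge n^{-\varepsilon}w_n\big)\,dx\ge1-2\alpha-\eta .
$$

By Fatou's lemma, asymptotic coverage $1-\alpha$ at almost every point implies (3). No uniformity in $f$ is assumed, and the density in the conclusion does not depend on $n$. Thus $\kappa$ is the optimal exponent. The following cases are explicit.

**Corollary 3** *Let $0<r\le t\le s$.*

(i) *(Intervals.) If $\gamma=\infty$, then*
$$
w_n=n^{-\beta/(2\beta+d)},\qquad \beta=\min\Big\{2r,\ \frac{2ts}{t+s}\Big\}.
$$

(ii) *(Windows of bandwidth size.) Let $t=s$ and $\gamma=1/(2s+d)$, and let $q$ be the smallest even integer with $q\ge d/s$. Then $w_n=n^{-s/(2s+d)}$ if and only if*
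$$
s\le\frac{q+2}{q+1}\,r .
$$
*For $s\ge d/2$ the condition reads $s\le4r/3$.*

(iii) *(Large windows.) Let $t>r$. Then $w_n=n^{-r/(2r+d)}$, so that no polynomial adaptation is possible, if and only if $\gamma\le1/(4r+2d)$.*

By (i), extra smoothness at the point itself shortens the interval polynomially, even when $t=r$. If $t<s$, however, the estimation rate $n^{-s/(2s+d)}$ is never reached.

For densities of smoothness two in dimension $d\le4$, part (ii) concerns Nishiyama's window at the optimal bandwidth. A band of width $n^{-2/(4+d)+o(1)}$ for such densities can be valid almost everywhere for all densities in $C^r$, $r\le2$, exactly when $r\ge3/2$.

The recursion (1) has the following meaning. A coefficient of $f$ at scale $h$ is observed with noise $\sigma$, and a fraction $\delta$ of large coefficients suffices to spoil every window. We estimate second moments of the coefficients on blocks and discard the blocks where they are large. We then estimate fourth moments of the survivors on larger blocks, and so on. The number $m_k$ is the bound certified at stage $k$. For the lower bound, a hierarchy of priors hides the moment of order $2k$ on the blocks of stage $k$.

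Estimation of even powers and moment matching are known tools; see Lepski, Nemirovski and Spokoiny (1999) and, for $L^p$ confidence sets, Carpentier (2013). What is new in the method is their nesting across spatial scales.

## 2 Proofs

Constants $C,c>0$ do not depend on $n$, and $n$ is always taken sufficiently large. We begin with some properties of (1). Put $A_k=(m_k/m_{k-1})^{1/2}$.

**Lemma 4**

(a) *We have $A_1\le A_2\le\dots\le\sigma$ and $\sigma^{2k}h^{d/2}\le m_k\le\sigma^{2k}$. Also $w(h)\le\sigma$ and $n^{-1/2}\le w_n\le n^{-r/(2r+d)}$.*

(b) *There is a largest $\bar R_k\in[h\vee\rho,1]$ with $a(\bar R_k)\le A_k$. It is non-decreasing in $k$, and $\sigma^{2k}(h/\bar R_k)^{d/2}\le m_k$.*

(c) *If $R\in[h\vee\rho,1]$ and $a(R)<A_k$, then $m_k\le\sigma^{2k}(h/R)^{d/2}$.*

(d) *Changing $h$ by a factor of at most $2$ changes $w(h)$ by a bounded factor.*

*Proof.* Clearly $m_k\ge\sigma^{2k}h^{d/2}$ for $k\ge0$. Taking $R=1$ in (1) then gives $m_k\le\sigma^2m_{k-1}$. Hence $\sigma^{2k}/m_{k-1}$ is non-decreasing in $k$, and so is
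$$
A_k^2=\min_R\max\{a(R)^2,\ \sigma^{2k}(h/R)^{d/2}/m_{k-1}\}.
$$
Letting $k\to\infty$ in (2) gives $w(h)\le\min\{h^r,\sigma\}$, and $w(1)=n^{-1/2}$. This proves (a).

A minimizer $R$ in (1) satisfies $a(R)\le A_k$ and $\sigma^{2k}(h/R)^{d/2}\le m_k$, which gives (b). Part (c) is immediate from (1). For (d), induction shows that $m_k$ changes by a factor of at most $C^k$. □

**Proof of Theorem 1.** It suffices to treat powers of two $n$. For other $n$, use the band of the preceding power of two, whose windows are at least as large. Put
$$
\Lambda=\exp\sqrt{\log n},\qquad k_n=\lfloor\log\log n\rfloor .
$$

*[Coefficients.]* For a power of two $h$, a *cell* is a dyadic cube of side $h$. Let $\Pi_h$ be the orthogonal projection onto the functions that are polynomials of degree less than $\bar s$ on each cell. As in Alpert (1993),
$$
\Pi_{h/2}f-\Pi_hf=\sum_i\theta_i\chi_i,\qquad\theta_i=h^{-d}\int\chi_if .
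$$
Here each $\chi_i$ is supported on one cell, is bounded by $C$, and is orthogonal to polynomials of degree less than $\bar s$. There are boundedly many indices per cell.

Near a point of local smoothness $t$ we have $|\theta_i|\le Ch^t$. If $x$ has pointwise smoothness $s$ and the cell of $i$ lies within a small distance $R\ge h$ of $x$, then $|\theta_i|\le CR^s$.

*[Estimation of moments.]* For a set $S$ of indices at scale $h$, put $T_k(S)=\sum_{i\in S}\theta_i^{2k}$. Split the sample into groups of size $n'=\lfloor n/(\log n)^3\rfloor$, and reserve $2k\lceil(\log n)^2\rceil$ groups for each stage $k\le k_n$.

From $2k$ groups form the unbiased estimator $\sum_{i\in S}\prod_{l=1}^{2k}\widehat\theta_i^{(l)}$, where $\widehat\theta_i^{(l)}$ is the empirical coefficient in group $l$. Let $\widehat T_k(S)$ be a median of the $\lceil(\log n)^2\rceil$ independent copies available at stage $k$.

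Suppose that $S$ belongs to a dyadic cube of side $R\ge h$ on which $f\le C$. We claim that, with probability at least $1-e^{-c(\log n)^2}$,
$$
|\widehat T_k(S)-T_k(S)|\le\tfrac12T_k(S)+\Lambda\sigma^{2k}(R/h)^{d/2}.\tag{4}
$$
Each empirical coefficient has variance at most $\tau^2=C\sigma^2(\log n)^3$. For $i,i'$ in different cells, $E\widehat\theta_i\widehat\theta_{i'}=(1-1/n')\theta_i\theta_{i'}$. Since $2k$ is even, the corresponding products are non-positively correlated. The variance of one copy is therefore at most
$$
\begin{aligned}
C\sum_{i\in S}\{(\theta_i^2+\tau^2)^{2k}-\theta_i^{4k}\}
&\le C4^k\{\tau^2T_k(S)^{2-1/k}+\#S\,\tau^{4k}\}\\
&\le\tfrac1{16}T_k(S)^2+C^{k^2}(R/h)^d\tau^{4k},
\end{aligned}
$$
by Young's inequality. Since $C^{k^2}(\log n)^{3k}\le\Lambda$ for $k\le k_n$, Chebyshev's inequality shows that each copy satisfies (4) with probability at least $3/4$. Hoeffding's inequality gives the claim.

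*[Construction of the band.]* Let $n^{-1/(2r)}\le h\le1/\Lambda$. A *plan* at scale $h$ is a sequence $(R_l,M_l)_{l\le k}$ of pairs of powers of two such that $k\le k_n$ and
$$
h\vee\rho\le R_1\le\dots\le R_k\le1/\Lambda,\qquad\Lambda\sigma^{2l}(h/R_l)^{d/2}\le M_l\le n .
$$
Over all scales there are at most $(\log n)^{Ck_n}\le\Lambda^{1/2}$ plans.

A plan is run as follows. Let $S_0$ consist of all indices at scale $h$. At stage $l$, a dyadic cube $B$ of side $R_l$, called a *block*, is kept if
$$
\widehat T_l(S_{l-1}\cap B)\le3M_l(R_l/h)^d .
$$
Let $S_l$ consist of the indices of $S_{l-1}$ in kept blocks. The set $S_{l-1}$ is independent of the groups of stage $l$, so (4) applies conditionally. When (4) holds,
$$
T_l(S_l\cap B)\le8M_l(R_l/h)^d,\tag{5}
$$
$$
T_l(S_{l-1}\cap B)\le M_l(R_l/h)^d\ \Longrightarrow\ B\text{ is kept}.\tag{6}
$$

The plan *accepts* $x$ if $S_k$ contains every index whose cell meets the window of $x$. Its *value* is $(\Lambda^2M_k/\delta)^{1/(2k)}$. Let $D_h(x)$ be the minimum of $\Lambda h^r$ and the values of the plans at scale $h$ that accept $x$. For $h<n^{-1/(2r)}$ put $D_h(x)=\Lambda h^r$. Define
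$$
W_n(x)=\min_b\ \Lambda\Big\{\sigma(b)+\sum_{h\le b}D_h(x)\Big\},
$$
where $b$ and $h$ are powers of two and $n^{-1/d}\le b\le1/\Lambda$. Let $\widehat f_b$ be the projection kernel estimator, that is, $\Pi_b$ applied to the empirical measure. The center $\widehat f_{n,x}$ is $\widehat f_b$ for the largest minimizing $b$.

*[Coverage.]* The points of local smoothness $r$ form an open set. It is a countable union of dyadic cubes $H$ whose closures it contains. Fix one such $H$. Let $G$ be the event on which:

- (4) holds for all plans, all stages and all blocks within distance $3/\Lambda$ of $H$;
- $|\widehat f_b-\Pi_bf|\le\Lambda\sigma(b)$ within distance $3/\Lambda$ of $H$, for all $b$.

There are polynomially many blocks and cells, and $\sigma(b)\le1$. Hence (4), together with Bernstein's inequality for the coefficients of $\widehat f_b$, gives $P(G^c)\le1/n$.

Fix a plan and work on $G$. Consider the indices of $S_k$ whose cells meet the window of some point of $H$. By (5), the sum of $\theta_i^{2k}$ over them is at most $CM_kh^{-d}$. So at most $Ch^{-d}\delta\Lambda^{-2}$ of them have $|\theta_i|$ larger than the value of the plan. Each cell meets the window of $x$ only for $x$ in a set of measure $C(h\vee\rho)^d=Ch^d/\delta$.

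Now sum over the plans. Outside a random subset of $H$ of measure at most $C\Lambda^{-3/2}$, we have $|\theta_i|\le D_h(x)$ for all $h\le1/\Lambda$ and all $i$ whose cell meets the window of $x$. For such $x$, and $y$ in its window,
$$
|\widehat f_b(y)-f(y)|\le\Lambda\sigma(b)+C\sum_{h\le b}D_h(x)\qquad\forall b .
$$
Consequently $\int_HP(\mathcal C_n(x)^c)\,dx\le1/\Lambda$. This bound is summable over powers of two $n$, so the integrand tends to zero almost everywhere. The constants are uniform over bounded subsets of $C^r$. This proves (i).

*[Width.]* Let $x$ be as in (ii), choose $H\ni x$, and work on $G$. Take $\varepsilon$ small, and let $b$ be the largest power of two with $\sigma(b)>n^{\varepsilon/2}w_n$. By Lemma 4(a), $n^{-1/d}\le b\le n^{-\varepsilon/d}$. Also $\sigma(b)\le Cn^{\varepsilon/2}w_n$. The scales with $h^r\le w_n$ contribute at most $C\Lambda w_n$ to $\sum_hD_h(x)$.

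There remain $O(\log n)$ scales $h\le b$ with $h^r>w_n$. Fix one. By (2), there is a smallest $k\ge1$ with $m_k\le\delta(2w_n)^{2k}$. Since $m_k\ge\sigma^{2k}h^{d/2}$ and $\sigma>n^{\varepsilon/2}w_n$, this $k$ is bounded by a constant. Minimality, or $\delta\le1$ if $k=1$, gives $A_k\le2w_n<\sigma$. By Lemma 4(a) and (b),
$$
\min\{h^t,\bar R_l^{\,s}\}\le A_l\qquad(l\le k).
$$
Let $R_l$ and $M_l$ be the smallest powers of two not less than $\min\{\bar R_l,1/(2\Lambda)\}$ and $\Lambda^{(d+2)l}m_l$ respectively. By Lemma 4(b), they form a plan.

Let $B$ be a block of stage $l$ that meets the window of $x$. Its coefficients satisfy $|\theta_i|\le C\min\{h^t,R_l^s\}\le CA_l$. Apply (5) to the blocks of stage $l-1$ contained in $B$. For $l=1$, count the indices instead and put $M_0=1$. This gives
$$
T_l(S_{l-1}\cap B)\le CA_l^2\,T_{l-1}(S_{l-1}\cap B)\le CA_l^2M_{l-1}(R_l/h)^d\le M_l(R_l/h)^d .
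$$
By (6), $B$ is kept. Hence the plan accepts $x$, and $D_h(x)\le C\Lambda^{d+2}w_n$. Since $\Lambda=n^{o(1)}$, assertion (ii) follows. □

We turn to the lower bound. Fix $\varepsilon\in(0,1/2)$ and $\eta\in(0,1)$. For a given band write
$$
c_n(f)=\int_{[0,1]^d}P_f(\mathcal C_n(x))\,dx,\qquad p_n(f)=\int_{[0,1]^d}P_f(W_n(x)\ge n^{-\varepsilon}w_n)\,dx .
$$
Define $c_n^+(f)$ like $c_n(f)$, with $W_n+1/n$ in place of $W_n$. A *perturbation* is a $C^\infty$ function with support in $[0,1]^d$ and integral zero.

**Proposition 5** *For each large $n$ there are random perturbations $F^0,F^1$, taking finitely many values, such that the following holds for every density $g$ with $g\ge1/2$ on $[0,1]^d$. The terms $o(1)$ are non-random.*

(a) *$\|F^0\|_t=o(1)$ and $\|F^1\|_r=o(1)$.*

(b) *$F^0=F'+F''$, where $\|F'\|_s=o(1)$ and $|F''(y)|\le o(1)|y-x|^s$ for all $y$ and all $x\notin Z$. Here $Z$ is a random set with $E\,\mathrm{Leb}(Z)=o(1)$.*

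(c) *The mixtures $E\,P_{g+F^0}^{\otimes n}$ and $E\,P_{g+F^1}^{\otimes n}$ are at total variation distance $o(1)$.*

(d) *$E\,c_n^+(g+F^1)\le\frac12+\frac12E\,p_n(g+F^1)+\eta+o(1)$.*

*Proof.* By Lemma 4(d), choose a power of two $h\le1$ with $w:=w(h)\ge cw_n$. Then
$$
w\le h^r,\qquad w\le\sigma,\qquad\delta w^{2k}\le m_k\quad(k\ge1).\tag{7}
$$
Put $\xi=n^{-\varepsilon/3}$, and let $L$ be a power of two with $\log n\le L<2\log n$. Since $h^r\ge cn^{-1/2}$, we can fix an integer $q$, independent of $n$, with $\xi^q\le h^d$. Constants may depend on $q$.

Let $K$ be the number of $k\le q$ with $A_k\le h^t$. Call $k\le K$ *free* if $A_k\le(h\vee\rho)^s$, and *masked* otherwise. The free indices precede the masked ones. For masked $k$, let $R_k$ be the power of two in $[A_k^{1/s},2A_k^{1/s})$. Letting $R\uparrow A_k^{1/s}$ in Lemma 4(c) gives
$$
m_k\sigma^{-2k}\le C(h/R_k)^{d/2}\qquad(k\text{ masked}).\tag{8}
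$$
We also have
$$
\xi^{2K}m_{K+1}\sigma^{-2(K+1)}\le h^{d/2}.\tag{9}
$$
For $K<q$ this follows from Lemma 4(c) with $R=1$. For $K=q$ it follows from Lemma 4(a) and the choice of $q$.

*[Form of the perturbations.]* Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$, such that $|\psi|=1$ on a set of measure at least $1-\eta$. Let $\psi_Q$ be its copy on a cell $Q$ of side $h$, with the same height. Both perturbations have the form
$$
F=\sum_{Q\subset\Omega}\pm\sqrt{V_Q}\,\psi_Q ,
$$
with independent fair signs and random $V_Q\ge0$. We choose the region $\Omega$ and a number $\delta'$ as follows.

- If $\rho\le L^2h$, let $\Omega=[0,1)^d$ and $\delta'=1-1/L$.
- Otherwise, partition $[0,1)^d$ into dyadic cubes of side $\rho_1\in(\rho/2,\rho]$. Let $\Omega$ consist of one corner subcube of side $\rho_1/L$ from each. Such a subcube contains $N=(\rho_1/(Lh))^d\ge L/2$ cells. Let $\delta'=\sqrt L/N$.

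In both cases $\delta'\le1-1/L$ and $\delta'\le L^{3d}\delta$.

*[Laws of the amplitudes.]* Put
$$
v_0=0,\qquad v_k=4^k\xi^2A_k^2\quad(1\le k\le K+1),\qquad v_*=\xi^4w^2 .
$$
All these numbers are at most $C\xi^2\sigma^2$, and $v_{k+1}\ge4v_k$. Write $[v]$ for the unit mass at $v$. For $1\le k\le K$ define the signed measure
$$
\lambda_k=v_1\cdots v_k\sum_{i=0}^k\frac{[v_i]}{\prod_{0\le l\le k,\,l\ne i}(v_i-v_l)} .
$$
It is a multiple of a divided difference. Therefore
$$
\int v^p\,d\lambda_k=v_1\cdots v_k\,H_{p-k}(v_0,\dots,v_k),\tag{10}
$$
where $H_j$ is the complete homogeneous symmetric polynomial of degree $j$. It vanishes for $j<0$, and otherwise is at most the $j$th power of the sum of its arguments. Since $v_{k+1}\ge4v_k$, the measure $\lambda_k$ has total variation at most $C$, and $|\lambda_l\{v_k\}|\le C\lambda_k\{v_k\}$ for $l\ge k$.

For $u\in\mathbb R^K$ put
$$
\mu_u=[0]+\sum_{k=1}^Ku_k\lambda_k,\qquad z_k(u)=-\sum_{l>k}u_l\frac{\lambda_l\{v_k\}}{\lambda_k\{v_k\}} .
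$$
Then $\mu_u$ has total mass one, and
$$
\mu_u\{v_k\}=(u_k-z_k(u))\,\lambda_k\{v_k\},\qquad\lambda_k\{v_k\}>0.\tag{11}
$$

Next define
$$
b_k=\delta'\,\frac{\prod_{l=0}^{k-1}(v_*-v_l)}{v_1\cdots v_k}\quad(1\le k\le K+1),\qquad
\lambda_*=\delta'([v_*]-[0])-\sum_{k=1}^Kb_k\lambda_k .
$$
Newton's interpolation formula with remainder gives
$$
\int v^p\,d\lambda_*=b_{K+1}\,v_1\cdots v_{K+1}\,H_{p-K-1}(v_0,\dots,v_K,v_*).\tag{12}
$$
Since the $v_l$ increase and $v_1\cdots v_i\ge\xi^{2i}m_i$, we obtain from (7)
$$
|b_k|\le\delta'\frac{v_*}{v_1}\prod_{l=2}^k\max\Big\{\frac{v_*}{v_l},1\Big\}
=\delta'\max_{1\le i\le k}\frac{v_*^i}{v_1\cdots v_i}\le L^{3d}\xi^2.\tag{13}
$$

*[The priors.]* Put $U_k=L^{-3k-2}$. Let $\ell_1,\dots,\ell_{q+1}$ be the Lagrange basis polynomials for the nodes $iL^2U_k$, $1\le i\le q+1$. For $|z|\le U_k$ define
$$
\nu_{k,z}=\Big(1-\frac1L\Big)[z]+\sum_{i=1}^{q+1}\Big\{\frac1{L(q+1)}-\Big(1-\frac1L\Big)\big(\ell_i(z)-\ell_i(0)\big)\Big\}[iL^2U_k].
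$$
Since $|\ell_i(z)-\ell_i(0)|\le CL^{-2}$, this is a probability measure. By Lagrange's formula, its first $q$ moments do not depend on $z$.

Attach a vector $u$ to every cell. For free $k$ put $u_k=U_k$. For masked $k$, the coordinate $u_k$ is constant on each dyadic block of side $R_k$. The masked coordinates are drawn in decreasing order of $k$, conditionally independently over the blocks, in one of two ways:

- under the *null scheme*, $u_k$ has law $\nu_{k,z_k(u)}$;
- under the *reference scheme*, $u_k$ has law $\nu_{k,U_k}$.

The blocks are nested, so $z_k(u)$ is constant on each block of side $R_k$. Inductively, $|u_l|\le(q+1)L^2U_l$ for $l>k$, and hence $|z_k(u)|\le U_k/2$. The schemes are therefore well defined.

Whichever scheme is used for each coordinate, $u_k\ge z_k(u)$. By (11), $\mu_u$ is a probability measure, and $\mu_u\{0\}\ge1-CL^{-3}$. Under the reference scheme $u_k-z_k(u)\ge U_k/2$. By (13) and $\delta'\le1-1/L$, the measure $\mu_u+\lambda_*$ is then also a probability measure, with mass at least $\delta'$ at $v_*$.

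For $F^0$, use the null scheme and draw the $V_Q$ conditionally independently from $\mu_u$. For $F^1$, use the reference scheme and draw them conditionally independently from $\mu_u+\lambda_*$.

*[Smoothness.]* For $k\le K$ we have $\sqrt{v_k}\le C\xi h^t$, and $\sqrt{v_*}\le\xi^2h^r$. This gives (a).

Let $k$ be masked. By (11), the value $v_k$ occurs in $F^0$ only in blocks where $u_k\ne z_k(u)$. Each block has this property with probability $1/L$. Put the $R_k$-neighborhoods of these blocks into $Z$; their expected measure is at most $C/L$. Since $\sqrt{v_k}\le C\xi R_k^s$, the corresponding terms may be put into $F''$.

Let $k$ be free. If $\rho\le L^2h$, then $\sqrt{v_k}\le C\xi L^{2s}h^s$, and the corresponding terms go into $F'$. Otherwise $\sqrt{v_k}\le C\xi L^s(\rho_1/L)^s$. In that case add the $(\rho_1/L)$-neighborhood of $\Omega$, of measure at most $(3/L)^d$, to $Z$, and put the terms into $F''$. This proves (b).

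*[Indistinguishability.]* We may replace the sample size by an independent Poisson variable of mean $2n$, since it exceeds $n$ with probability tending to one. The data in different cells are then independent given $F$.

Because $\int\psi_Q=0$, a law $\mu$ for $V_Q$ gives in the cell $Q$ the following likelihood ratio with respect to $g$:
$$
\mathcal L_Q(\mu)=\sum_{p\ge0}\Big(\int v^p\,d\mu\Big)e_{2p}.
$$
Here $e_j$ is the $j$th elementary symmetric function of the numbers $(\psi_Q/g)(X_i)$, $X_i\in Q$. We extend $\mathcal L_Q$ linearly to signed measures.

Under $g$, the $e_j$ are orthogonal, and $E_ge_j^2=(2n\int\psi_Q^2/g)^j/j!\le(4/\sigma^2)^j$. By (10), (12) and (13), the series below are dominated by geometric series of ratio $C\xi^2$. Using (8) and (9), we get
$$
\|\mathcal L_Q(\lambda_k)\|_{L^2(P_g)}\le C\xi^{2k}m_k\sigma^{-2k}\le C\xi^2(h/R_k)^{d/2}\qquad(k\text{ masked}),\tag{14}
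$$
$$
\|\mathcal L_Q(\lambda_*)\|_{L^2(P_g)}\le C\xi^{2(K+1)}m_{K+1}\sigma^{-2(K+1)}\le C\xi^2h^{d/2}.\tag{15}
$$
Moreover $\mathcal L_Q(\mu_u)\ge\mu_u\{0\}\ge1/2$.

We switch the masked coordinates from the null scheme to the reference scheme one at a time, in *increasing* order of $k$. When $k$ is switched, the lower coordinates are already independent of $u_k$ and of the higher coordinates. We may therefore condition on all coordinates other than the $k$th. The blocks of side $R_k$ are then independent.

In one such block, let $\mathcal L_Q^\circ$ be the value of $\mathcal L_Q(\mu_u)$ at $u_k=U_k$, and put $Y_Q=\mathcal L_Q(\lambda_k)/\mathcal L_Q^\circ$. The likelihood ratio of the block, given $u_k$, is
$$
\prod_Q\mathcal L_Q^\circ\cdot\prod_Q\{1+(u_k-U_k)Y_Q\}.
$$
Under the law with likelihood ratio $\prod_Q\mathcal L_Q^\circ$, the $Y_Q$ are independent and centered. By (14), the sum of their variances is at most $C\xi^4$. Hence the coefficient of $(u_k-U_k)^p$ in the second product has $L^2$ norm at most $(C\xi^2)^p$ under this law.

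The two laws of $u_k$ share their first $q$ moments, and $|u_k-U_k|\le1$. The switch therefore costs at most $C\xi^{2q}$ per block in total variation. The total cost of all switches is at most $Ch^{-d}\xi^{2q}=o(1)$.

Finally, under the reference scheme and given $u$, replace $\mu_u$ by $\mu_u+\lambda_*$. By (15), the $\chi^2$ divergence is at most $(1+C\xi^4h^d)^{h^{-d}}-1=o(1)$. This proves (c).

*[Coverage under $F^1$.]* Call $x$ *exposed* if its window contains a point $y$ of a cell $Q$ with $V_Q=v_*$ and $|\psi_Q(y)|=1$. If $\rho\le L^2h$, take $y=x$. Every $x$ outside a set of measure $\eta$ is then exposed with probability at least $1-1/L$. If $\rho>L^2h$, every window contains $N$ cells of $\Omega$, and $x$ is exposed with probability at least $1-e^{-\sqrt L}$.

Condition on all the $V_Q$. Take an exposed $x$, with its $y$ and $Q$, and condition also on the signs outside $Q$. The two remaining densities differ by $2\xi^2w$ at $y$. Their sample laws are at total variation distance at most $C(nh^dv_*)^{1/2}\le C\xi^2$.

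If $W_n(x)<n^{-\varepsilon}w_n$, then $W_n(x)+1/n<\xi^2w$, and the enlarged band cannot cover both densities. The mean of the two coverage probabilities is therefore at most $\frac12+\frac12P(W_n(x)\ge n^{-\varepsilon}w_n)+o(1)$, where $P$ is the mean of the two sample laws. Averaging over the prior and integrating over $x$ gives (d). □

**Proof of Theorem 2.** If two densities differ only on $[0,1]^d$ and $\|f-f'\|_\infty\le n^{-2}$, then
$$
c_n(f)\le c_n^+(f')+1/n,\qquad|p_n(f)-p_n(f')|\le1/n.\tag{16}
$$

*[Local uniformity of coverage.]* We use a category-type argument; compare Pfanzagl (1998). We claim that there are a smooth, compactly supported density $g$ with $g\ge5/8$ on $[0,1]^d$, a number $\zeta\in(0,1/8]$ and an integer $n_*$ such that
$$
c_n^+(g+F)\ge1-\alpha-\eta\quad\text{for all }n\ge n_*\text{ and all perturbations with }\|F\|_r\le\zeta.\tag{17}
$$
Suppose not. Start from a smooth, compactly supported density $g_0\ge3/4$ on $[0,1]^d$, and put $n_0=1$. Choose successively $n_j>n_{j-1}$ and $g_j=g_{j-1}+F_j$ with
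$$
\|F_j\|_r\le2^{-j-3}n_{j-1}^{-2},\qquad c_{n_j}^+(g_j)<1-\alpha-\eta .
$$
The limit of the $g_j$ is a density in $C^r$, and by (16) it violates (3). This proves the claim.

*[Construction of the density.]* Let $g'$ differ from $g$ by a perturbation with $\|g'-g\|_r\le\zeta/2$. By (17) and Proposition 5(a) and (d),
$$
E\,p_n(g'+F^1)\ge1-2\alpha-4\eta-o(1).
$$
By (c), the same holds with $F^0$ in place of $F^1$.

Starting from $g_0=g$ and $n_0=1$, we can therefore choose $n_j>n_{j-1}$ and realizations $F_j=F_j'+F_j''$ of $F^0$, with exceptional sets $Z_j$, such that $g_j=g_{j-1}+F_j$ satisfies
$$
p_{n_j}(g_j)\ge1-2\alpha-5\eta,\qquad\|F_j\|_r+\|F_j\|_t\le2^{-j-1}\zeta\,n_{j-1}^{-2}.
$$
By (b) and Markov's inequality, we may also require
$$
\mathrm{Leb}(Z_j)\le2^{-j},\qquad\|F_j'\|_s\le2^{-j},\qquad|F_j''(y)|\le2^{-j}|y-x|^s\quad(x\notin Z_j).
$$
Then $f=g+\sum_jF_j$ is a density in $C^t$. By (16), $\limsup_np_n(f)\ge1-2\alpha-5\eta$.

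By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many $Z_j$. For such $x$, the density $f$ is the sum of a function in $C^s$ and a function bounded by $|y-x|^s$. It thus has pointwise smoothness $s$ at $x$. Replacing $\eta$ by $\eta/5$ completes the proof. □

**Proof of Corollary 3.** (i) Here $\delta=1$. Since the $A_k$ are non-decreasing, $w(h)=\min\{h^r,A_1\}$. For $w\in(0,1)$, the inequality $A_1\ge w$ means that every $R\in[h,1]$ satisfies $a(R)\ge w$ or $nw^2(hR)^{d/2}\le1$. This holds exactly when
$$
nw^2h^{d/2}\le1,\qquad\text{or}\qquad h^t\ge w\ \text{ and }\ nw^2\{h(h\vee w^{1/s})\}^{d/2}\le1 .
$$
Subject to $h^r\ge w$, the best choices are $h=w^{1/r}$ in the first case and $h=w^{1/t}$ in the second. They give
$$
nw^{2+d/(2r)}\le1\qquad\text{and}\qquad nw^{2+d/(2t)+d/(2s)}\le1
$$
respectively. The assertion follows.

(ii) For $h\ge\rho$ we have $w(h)\le\sigma\le\rho^s$, with equality at $h=\rho$. Let $h=z\rho$ with $z<1$. Then $a(R)=h^s<\sigma$, and induction gives $m_k=\max\{h^{2sk},\sigma^{2k}h^{d/2}\}$. Hence
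$$
\frac{m_k}{\delta\rho^{2sk}}=\max\big\{z^{2sk-d},\ (\rho z^{-2k-1})^{d/2}\big\}.
$$
The $2k$-th root of the right side tends to $z^{-d/2}>1$. So the infimum in (2) is at most $\rho^s$ if and only if both terms are at most one for some $k$, that is, if and only if $z^{q+1}\ge\rho$. We have $w_n=\rho^s$ exactly when this holds for all $z\in(\rho^{s/r-1},1)$. This is the condition $(q+1)(s/r-1)\le1$.

(iii) Fix $n\ge2$. The function $\min\{h^r,\sigma(h)\}$ has its unique maximum at $h_0=n^{-1/(2r+d)}$. If $\rho\ge h_0^{1/2}$, then at $h=h_0$ we have $\delta\le h_0^{d/2}$, so $m_k\ge\delta\sigma^{2k}$ and $w(h_0)=h_0^r$.

If $\rho<h_0^{1/2}$, then $\delta>h_0^{d/2}$. Taking $R=1$ at every step gives $m_k\le\max\{h_0^{2tk},\sigma^{2k}h_0^{d/2}\}$. Since $t>r$, this is less than $\delta\sigma^{2k}$ for some $k$. For this $k$, the ratio $m_k/\delta$ is continuous in $h$. Hence $w(h)$ stays bounded away from $h_0^r$ near $h_0$, and $w_n<h_0^r$. □

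## 3 Remark

The theorems identify the polynomial order of the width. They do not identify logarithmic factors or constants, and the band of Theorem 1 is conservative. The lower bound holds along a subsequence of sample sizes and on a set of points of positive measure.

Knowledge of $r$ cannot be dispensed with. Taking $h=n^{-2/(4r+d)}$ in (2) gives $w_n\ge n^{-2r/(4r+d)}$ for all $t$, $s$ and $\gamma$. Hence no band that is valid for every $r>0$ can have polynomially small width of a fixed order on a Hölder class.
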